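\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\val}{val}

\title{Stable Proper Online Regression:\\
A Short Proof via Extremal Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis and Golowich (2022) showed that realizable online regression
with the absolute loss admits a stable, randomized, proper learner whose
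cumulative loss is at most $O(\log^6 T)$ times a truncated integral of the
sequential fat-shattering dimension. We prove their theorem from the
definitions in about two pages.
\begin{itemize}
\item The proof covers the whole statement: real-valued classes on
arbitrary domains, finitely supported predictions, and stability in total
variation. It also lowers the factor $\log^6 T$ to $\log T$.
\item It uses no minimax theorem, no uniform convergence or
$\epsilon$-nets, and no multiplicative weights. Tools of all three kinds
appear in the original proof, and also in the recent proof of Chase and
Mehalel (2026) for binary classes.
\end{itemize}
The learner plays a random leaf of a nearly extremal tree. Its analysis
consists of joining two trees under a new root, one induction of
Sauer--Shelah type, and telescoping.
\end{abstract}

\section{Introduction}

An online learner is \emph{proper} if it predicts only with members of the
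class that it is learning. The restriction cannot be avoided when the
hypotheses are the actions available to a player in a game. It rules out
the classical algorithms for the realizable setting, such as Littlestone's
Standard Optimal Algorithm (SOA) \cite{Lit88}, because these choose the
label of each point separately.

Daskalakis and Golowich \cite{DG22} proved that a randomized proper learner
can nevertheless attain, up to a polylogarithmic factor, the best
cumulative loss expressible in terms of sequential fat-shattering
dimension. Their learner can also be made to change slowly between rounds,
which is the basis of their fast rates for learning in infinite games. The
proof is long, since it first builds an improper predictor at many scales
and then imitates that predictor by a mixture of hypotheses. In this paper
we obtain the mixture directly.

\subsection{Model and overview of results}

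Fix a nonempty set $\MX$, a nonempty class $\MF\subset[0,1]^\MX$, and a
horizon $T\ge1$, all known to the learner. In round $t=1,\dots,T$ the
learner selects a finitely supported distribution $p_t$ on $\MF$ and draws
$f_t\sim p_t$. The adversary, who knows the past but not this draw, selects
an example $(x_t,y_t)\in\MX\times[0,1]$. The learner sees the example and
pays $|f_t(x_t)-y_t|$. The sequence of examples is \emph{realizable} if
some $f^\star\in\MF$ has $f^\star(x_t)=y_t$ for every $t$. We bound the
\emph{cumulative loss}
\[
\sum_{t=1}^T \E_{f\sim p_t}|f(x_t)-y_t| .
\]
Our $p_t$ is a deterministic function of the earlier examples, and our
bounds hold for every realizable sequence. They therefore also bound the
expected total payment against an adaptive, randomized adversary.

\paragraph{Cumulative loss of a proper learner.}
The main theorem of \cite{DG22} is their Theorem 5.15, which their
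introduction presents in two parts (Theorem 1.1 and Proposition 1.3 there).
We prove both parts in a sharper form.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
\label{thm:informal}
Some randomized proper learner has, on every realizable sequence,
cumulative loss at most
\[
4\inf_{\alpha\in[0,1]}\Big\{\alpha T+\log_2(T+1)
\int_\alpha^1\sfat_\delta(\MF)\,d\delta\Big\}.
\]
For a binary class of Littlestone dimension $d$, this is at most
$4d\log_2(T+1)$.
\end{theorem}

In \cite{DG22}, both $\alpha T$ and the integral are multiplied by
$O(\log^6T)$. One logarithm is necessary for some binary classes
\cite[Theorem 1.1]{CM26}.

\paragraph{Stability.}
The second part trades cumulative loss for slowly changing predictions.

\begin{proposition}[Stability; informal version of Theorem \ref{thm:main}]
For every $\eta\in(0,1]$, the learner can also guarantee
$\|p_{t+1}-p_t\|_1\le2\eta$ for all $t<T$, if the constant $4$ in Theorem
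\ref{thm:informal} is replaced by $5/\eta$.
\end{proposition}

As in \cite{DG22}, computational efficiency is not claimed. The results on
games in \cite[Sections 6--7]{DG22} are deduced from their Theorem 5.15,
and we do not revisit that deduction.

\subsection{Related work}

\paragraph{Proper learning in the realizable setting.}
The proof in \cite{DG22} extends a voting scheme of Hanneke, Livni and
Moran \cite{HLM21}. It keeps a weighted collection of subclasses at each
dyadic scale and aggregates their SOA predictions hierarchically. To make
the result proper, it uses uniform convergence for the loss class and its
dual, together with a minimax theorem for infinite real-valued games that
is proved by Ramsey theory.

The closest later work, and the simplest earlier proof that we know for the
binary case, is that of Chase and Mehalel \cite{CM26}. The optimal rate
$O(d\log T)$ for binary classes is their result. They show that either a
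mixture of hypotheses imitates the SOA, or the class is covered by few
subclasses of smaller dimension. This step uses the minimax theorem for
Littlestone games \cite{HLM21} and the $\epsilon$-net theorem \cite{HW87}.
They then run Hedge \cite{FS97} on $T^{3d}$ experts attached to a recursive
cover. Their theorem does not treat real-valued classes or stability. For
improper regression, Attias et al.\ \cite{AHK23} characterize the optimal
cumulative loss of each class up to a factor of two; see also \cite{DMM26}.

\paragraph{Sequential complexities and extremal trees.}
Our potential is a variant of the sequential Rademacher complexity
\cite{RST15a} and of its offset version \cite{RS14}, with a hard constraint
in place of the negative terms. Such quantities are usually linked to a
learner by applying a minimax theorem in every round. Using them as
potentials, and predicting by a random playout, goes back to \cite{RSS12}.
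Joining two nearly extremal trees to get a midpoint inequality is a device
from the renorming theorems of Enflo and Pisier \cite{Enf72,Pis75};
Pisier's method was applied to online convex optimization in \cite{SST11}.
The induction in Lemma \ref{lem:count} is a weighted form of the
Sauer--Shelah lemma for trees \cite{BPS09,RST15b}.

\paragraph{Stability from several copies.}
Stability is obtained in \cite{DG22} by averaging over a sliding window,
which requires control of how fast the internal weights move. We instead
keep several copies of the learner and show each example to only one of
them. Kaplan et al.\ \cite{KMM23} use this idea for private prediction,
updating a random copy. We update the copy with the largest loss.

\medskip
None of the results cited in this section is used in our proof.

\section{Preliminaries}

\paragraph{Notation.}
Let $\Delta^\circ(\MF)$ be the set of finitely supported distributions on
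$\MF$, and let $\|p-q\|_1=\sum_f|p(f)-q(f)|$. For an example $z=(x,y)$, a
hypothesis $f$, a distribution $p\in\Delta^\circ(\MF)$ and a subclass
$\MG\subset\MF$, put
\[
\ell(f,z)=|f(x)-y|,\qquad \ell(p,z)=\E_{f\sim p}\,\ell(f,z),\qquad
\MG|_z=\{f\in\MG: f(x)=y\}.
\]
We write $\binom{n}{\le d}$ for the number of subsets of an $n$-element set
that have size at most $d$. It equals $0$ for $d=-1$ and $2^n$ for
$d=\infty$. All trees are complete, rooted and binary, and a tree of depth
$0$ is a single leaf.

\begin{definition}[Sequential fat-shattering dimension]
Let $\delta>0$, and consider a tree whose internal nodes carry pairs
$(x,s)\in\MX\times[0,1]$. A class $\MG$ \emph{$\delta$-shatters} the tree
if for every root-to-leaf path there is $f\in\MG$ with $f(x)\le s-\delta/2$
at each node $(x,s)$ where the path turns left, and $f(x)\ge s+\delta/2$ at
each node where it turns right. The supremum of the depths of such trees is
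$\sfat_\delta(\MG)$. We set $\sfat_\delta(\emptyset)=-1$.
\end{definition}

This quantity is nondecreasing in $\MG$ and nonincreasing in $\delta$. For
a binary class and $\delta\le1$ it is the Littlestone dimension. We need
one further property.

\begin{fact}\label{fact:split}
Let $d\ge0$ be an integer, and let $\MH',\MH''\subset\MH$ both have
$\sfat_\delta\ge d$. Suppose there are $x\in\MX$ and $a\in\mathbb R$ with
$f(x)\le a$ on $\MH'$ and $f(x)\ge a+\delta$ on $\MH''$. Then
$\sfat_\delta(\MH)\ge d+1$.
\end{fact}

\begin{proof}
Both subclasses are nonempty, so $a+\delta/2\in[0,1]$. Place depth-$d$
trees shattered by $\MH'$ and $\MH''$ to the left and right of a root
labeled $(x,a+\delta/2)$.
\end{proof}

Our bounds are stated in terms of
\[
B:=\int_0^1\log_2\binom{T}{\le\sfat_\delta(\MF)}\,d\delta .
\]
The integrand is monotone and takes values in $[0,T]$. Since
$\binom{T}{\le d}\le\min\{2^T,(T+1)^d\}$,
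\begin{equation}\label{eq:B}
B\le\inf_{\alpha\in[0,1]}\Big\{\alpha T+\log_2(T+1)
\int_\alpha^1\sfat_\delta(\MF)\,d\delta\Big\}.
\end{equation}

\section{Overview of techniques}

For each subclass $\MG$ we want a distribution on $\MG$ whose loss on an
example $z$ is paid for by the drop of a potential from $\MG$ to $\MG|_z$.
We define the potential as a supremum over trees with hypotheses at their
leaves. A nearly optimal tree then comes with a distribution, namely that
of a random leaf. Suppose this distribution has a large loss on $z$, while
the potential of $\MG|_z$ is almost that of $\MG$. Joining nearly optimal
trees for $\MG$ and $\MG|_z$ under the root $z$ then gives a much better
tree for $\MG$ (Lemma \ref{lem:join}).

The new tree is one level deeper, so this is not a contradiction. But the
supremum stays below $B$ up to depth $T$ (Lemma \ref{lem:count}). At a
uniformly random depth, one more level is therefore worth at most $B/T$ on
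average (Lemma \ref{lem:step}). The trees themselves do not refer to a
scale $\delta$. Scales are used only to bound the value of a fixed tree,
and there they can be handled one at a time.

\section{A near-optimal bound for a stable proper learner}

\subsection{Two results on half-consistent trees}

\begin{definition}[Half-consistent tree]
Let $\MG\subset\MF$ be nonempty. A \emph{half-consistent tree over $\MG$}
has an example at each internal node and a member of $\MG$ at each leaf,
subject to one rule:
\begin{center}
every leaf $f$ in the \emph{right} subtree of a node $(x,y)$ satisfies
$f(x)=y$.
\end{center}
In such a tree $\tau$ of depth $n$, a uniformly random root-to-leaf path
meets examples $z_1,\dots,z_n$ and ends at a hypothesis $f$. Write
$\E_\tau$ for expectation over this path, and
$q_\tau\in\Delta^\circ(\MF)$ for the distribution of $f$. Define
\[
\val(\tau):=\E_\tau\sum_{i=1}^n\ell(f,z_i),\qquad
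R_n(\MG):=\sup_\tau\val(\tau),
\]
where the supremum ranges over half-consistent trees of depth $n$ over
$\MG$.
\end{definition}

Such trees exist at every depth: put one $f\in\MG$ at all leaves and one
example $(x,f(x))$ at all internal nodes. Hence $0\le R_n(\MG)\le n$. The
first lemma bounds the loss of a random leaf.

\begin{lemma}\label{lem:join}
Let $\tau$ be a half-consistent tree of depth $n$ over $\MG$, and let $z$
be an example with $\MG|_z\neq\emptyset$. Then
\[
\ell(q_\tau,z)+\val(\tau)+R_n(\MG|_z)\le 2R_{n+1}(\MG).
\]
\end{lemma}

\begin{proof}
Let $\tau'$ be a half-consistent tree of depth $n$ over $\MG|_z$. The tree
with root $z$, left subtree $\tau$ and right subtree $\tau'$ is
half-consistent over $\MG$. The leaves of $\tau'$ have zero loss on $z$, so
the value of the new tree is
$\frac12\big(\ell(q_\tau,z)+\val(\tau)\big)+\frac12\val(\tau')$.
This is at most $R_{n+1}(\MG)$. Take the supremum over $\tau'$.
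\end{proof}

The second lemma relates these trees to the fat-shattering dimension.

\begin{lemma}\label{lem:count}
For every nonempty $\MG\subset\MF$ and every $n\le T$, we have
$R_n(\MG)\le B$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1]$. On the random path of a half-consistent tree $\tau$
of depth $n$ over $\MF$, let $N_\delta$ be the number of indices $i$ with
$\ell(f,z_i)\ge\delta$. For $\MH\subset\MF$ put
\[
Z_\tau(\MH):=\E_\tau\big[2^{N_\delta}\,\One\{f\in\MH\}\big].
\]
We show by induction on $n$ that, for all such $\tau$ and $\MH$ and all
integers $d\ge-1$,
\begin{equation}\label{eq:sauer}
\sfat_\delta(\MH)\le d\quad\Longrightarrow\quad
Z_\tau(\MH)\le\binom{n}{\le d}.
\end{equation}
If $d=-1$, then $\MH$ is empty and both sides are $0$. If $d\ge0$ and
$n=0$, then $Z_\tau(\MH)\le1=\binom{0}{\le d}$. Otherwise, let $\tau$ have
root $(x,y)$, left subtree $\lambda$ and right subtree $\rho$; both
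subtrees are half-consistent. Set
\[
\MH_-=\{f\in\MH:f(x)\le y-\delta\},\qquad
\MH_0=\MH|_{(x,y)},\qquad
\MH_+=\{f\in\MH:f(x)\ge y+\delta\}.
\]
Consider a path ending at some $f\in\MH$. If it starts to the left, the
root contributes a factor $2$ to $2^{N_\delta}$ when $f\in\MH_-\cup\MH_+$,
and a factor $1$ otherwise. If it starts to the right, then $f\in\MH_0$ and
the root contributes a factor $1$. Therefore
\[
2Z_\tau(\MH)=Z_\lambda(\MH)+Z_\lambda(\MH_-)+Z_\lambda(\MH_+)
+Z_\rho(\MH_0).
\]
All four classes on the right have $\sfat_\delta\le d$. Any two of
$\MH_-,\MH_0,\MH_+$ are separated at $x$ by a gap of at least $\delta$. By
Fact \ref{fact:split}, at most one of these three has $\sfat_\delta=d$, so
two of them have $\sfat_\delta\le d-1$. The inductive hypothesis and
Pascal's rule give
\[
2Z_\tau(\MH)\le2\binom{n-1}{\le d}+2\binom{n-1}{\le d-1}
=2\binom{n}{\le d},
\]
which proves \eqref{eq:sauer}.

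Now let $\tau$ be a half-consistent tree of depth $n\le T$ over $\MG$, and
hence over $\MF$. Jensen's inequality and \eqref{eq:sauer} with $\MH=\MF$
yield
\[
\E_\tau N_\delta\le\log_2Z_\tau(\MF)
\le\log_2\binom{T}{\le\sfat_\delta(\MF)} .
\]
(If $\sfat_\delta(\MF)=\infty$, this holds because $N_\delta\le T$.)
Finally, $u=\int_0^1\One\{u\ge\delta\}\,d\delta$ for $u\in[0,1]$, and so
$\val(\tau)=\int_0^1\E_\tau N_\delta\,d\delta\le B$.
\end{proof}

\subsection{The learning algorithm}

For each nonempty $\MG\subset\MF$ and each $0\le n<T$, fix a
half-consistent tree $\tau_n(\MG)$ of depth $n$ over $\MG$ with value at
least $R_n(\MG)-B/T$. (If $B=0$, any such tree will do, by Lemma
\ref{lem:count}.) Define a prediction and a potential by averaging over the
depth:
\[
Q(\MG):=\frac1T\sum_{n=0}^{T-1}q_{\tau_n(\MG)}\in\Delta^\circ(\MF),
\qquad
\Phi(\MG):=\frac1T\sum_{n=0}^{T-1}R_n(\MG)\in[0,B].
\]
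The next lemma charges the loss of this prediction to the potential.

\begin{lemma}\label{lem:step}
If $\MG|_z\ne\emptyset$, then
$\ell(Q(\MG),z)\le\Phi(\MG)-\Phi(\MG|_z)+3B/T$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:join} and the choice of $\tau_n(\MG)$,
\[
\ell(q_{\tau_n(\MG)},z)\le\big[R_n(\MG)-R_n(\MG|_z)\big]
+2\big[R_{n+1}(\MG)-R_n(\MG)\big]+\frac BT .
\]
Average over $n=0,\dots,T-1$. The first bracket becomes
$\Phi(\MG)-\Phi(\MG|_z)$. The second bracket telescopes to $R_T(\MG)/T$,
which is at most $B/T$ by Lemma \ref{lem:count}.
\end{proof}

The algorithm has one parameter, an integer $k\ge1$ that controls
stability. For $k=1$ it plays $Q(\MG)$, where $\MG$ is the set of
hypotheses consistent with the examples seen so far.

\begin{framed}
\noindent\textbf{Algorithm 1: \texttt{Random-Leaf Learner}}

\smallskip\noindent
\textbf{Input:} a class $\MF$, a horizon $T$, and an integer $k\ge1$.
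\begin{enumerate}
\item Set $\MG_1,\dots,\MG_k\gets\MF$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Play $p_t:=\frac1k\sum_{j=1}^kQ(\MG_j)$, and receive
$z_t=(x_t,y_t)$.
\item Let $j$ be the least index that maximizes $\ell(Q(\MG_j),z_t)$.
\item If $\MG_j|_{z_t}\ne\emptyset$, set $\MG_j\gets\MG_j|_{z_t}$.
\end{enumerate}
\end{enumerate}
\end{framed}

\begin{theorem}[Stable proper learning]\label{thm:main}
On every sequence of examples, Algorithm 1 plays
$p_t\in\Delta^\circ(\MF)$ with $\|p_{t+1}-p_t\|_1\le2/k$ for all $t<T$. On
every realizable sequence, its cumulative loss is at most $(k+3)B$.

In particular, let $\eta\in(0,1]$ and $k=\lceil1/\eta\rceil$. Then
$\|p_{t+1}-p_t\|_1\le2\eta$, and on every realizable sequence
\[
\sum_{t=1}^T\E_{f\sim p_t}|f(x_t)-y_t|\le\frac5\eta\,
\inf_{\alpha\in[0,1]}\Big\{\alpha T+\log_2(T+1)
\int_\alpha^1\sfat_\delta(\MF)\,d\delta\Big\}.
\]
\end{theorem}

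\begin{proof}
Each $p_t$ is the average of $k$ finitely supported distributions, and at
most one of these changes in a round. Hence $p_t\in\Delta^\circ(\MF)$ and
$\|p_{t+1}-p_t\|_1\le2/k$.

Suppose that $f^\star$ realizes the sequence. Then $f^\star$ remains in all
$k$ classes, so the update in step 2(c) is always carried out. If $j$ is
the index chosen in round $t$, then by this choice and Lemma
\ref{lem:step},
\[
\ell(p_t,z_t)\le\ell(Q(\MG_j),z_t)
\le\Phi(\MG_j)-\Phi(\MG_j|_{z_t})+\frac{3B}T .
\]
The difference on the right is the amount by which
$\sum_{i=1}^k\Phi(\MG_i)$ falls in round $t$. This sum is initially at most
$kB$ and is never negative. Summing over $t$ gives
$\sum_t\ell(p_t,z_t)\le kB+3B$. The last statement follows from
\eqref{eq:B} and $\lceil1/\eta\rceil+3\le5/\eta$.
\end{proof}

Theorem \ref{thm:informal} is the case $k=1$, combined with \eqref{eq:B}.

\begin{thebibliography}{KMM+23}

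\bibitem[AHK+23]{AHK23}
I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi, and G.~Velegkas.
Optimal learners for realizable regression: PAC learning and online
learning. In \emph{NeurIPS}, 2023. arXiv:2307.03848.

\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[CM26]{CM26}
Z.~Chase and I.~Mehalel.
Optimal randomized proper online learning. arXiv:2609.21445, 2026.

\bibitem[DG22]{DG22}
C.~Daskalakis and N.~Golowich.
Fast rates for nonparametric online learning: From realizability to
learning in games. In \emph{STOC}, 2022.
Numbering refers to arXiv:2111.08911.

\bibitem[DMM26]{DMM26}
I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
Online realizable regression and applications for ReLU networks.
arXiv:2602.19172, 2026.

\bibitem[Enf72]{Enf72}
P.~Enflo.
Banach spaces which can be given an equivalent uniformly convex norm.
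\emph{Israel Journal of Mathematics}, 13, 1972.

\bibitem[FS97]{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application
to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[HLM21]{HLM21}
S.~Hanneke, R.~Livni, and S.~Moran.
Online learning with simple predictors and a combinatorial characterization
of minimax in 0/1 games. In \emph{COLT}, 2021. arXiv:2102.01646.

\bibitem[HW87]{HW87}
D.~Haussler and E.~Welzl.
$\epsilon$-nets and simplex range queries.
\emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[KMM+23]{KMM23}
H.~Kaplan, Y.~Mansour, S.~Moran, K.~Nissim, and U.~Stemmer.
On differentially private online predictions. arXiv:2302.14099, 2023.

\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold
algorithm. \emph{Machine Learning}, 2, 1988.

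\bibitem[Pis75]{Pis75}
G.~Pisier.
Martingales with values in uniformly convex spaces.
\emph{Israel Journal of Mathematics}, 20, 1975.

\bibitem[RS14]{RS14}
A.~Rakhlin and K.~Sridharan.
Online nonparametric regression. In \emph{COLT}, 2014.

\bibitem[RSS12]{RSS12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.

\bibitem[RST15a]{RST15a}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
Online learning via sequential complexities.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[RST15b]{RST15b}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
Sequential complexities and uniform martingale laws of large numbers.
\emph{Probability Theory and Related Fields}, 161, 2015.

\bibitem[SST11]{SST11}
N.~Srebro, K.~Sridharan, and A.~Tewari.
On the universality of online mirror descent. In \emph{NeurIPS}, 2011.

\end{thebibliography}
\end{document}
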